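\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Immediate isolation minimizes cumulative infections in an SIR model with importation and limited resources: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When resources for isolating cases and quarantining travellers are limited, a health authority must decide when to spend them. Adu-Boahen, Day, Plank and Hurford (2026) studied this question for a deterministic SIR model with constant parameters and imported infections. Each of two isolation controls has a maximum level and its own total budget, and the cost is the number of community infections up to a fixed time. Using Pontryagin's maximum principle, they proved that an optimal control applies each measure at its maximum level from the start and switches it off at most once. We give a short, elementary proof of this theorem under the same assumptions. We compare an arbitrary admissible control with the strategy that uses each measure at its maximum level until its budget is spent. The differences in cumulative prevalence satisfy two scalar linear differential inequalities, and an integrating factor gives their signs. The argument needs no adjoint variables, no multipliers and no existence theorem for optimal controls. It also shows that this strategy is the only optimal control, up to its values at finitely many times, and that it minimizes cumulative community infections at every time up to the horizon.
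\end{abstract}

\section{Introduction}\label{sec:intro}

Case isolation and traveller quarantine draw on staff, facilities and public goodwill, all of which can run out. It is then natural to ask whether some capacity should be held back for later in an outbreak. The answer depends on the measure. For a lockdown with a budget on its intensity and duration, the best starting time can be well after the outbreak begins \citep{britton2023}. Isolation has been studied as a control problem since the 1970s \citep{wickwire1975}. \citet{hansen2011} solved the isolation problem for an SIR model with limited total resources, and \citet{aduboahen2025} extended their setting to include imported infections and the isolation of travellers.

\citet{aduboahen2026} consider community and traveller isolation together, over a fixed time horizon and with a separate budget for each. Their main theorem (their Theorem~1) states that the control minimizing community infections holds each measure at its maximum level on an initial interval and at zero afterwards. This result underlies their analysis of when elimination is feasible. Their proof, which is the only earlier one that we know of, applies Pontryagin's maximum principle with Karush--Kuhn--Tucker conditions for the budgets. It excludes abnormal multipliers, derives an identity for the adjoint variables, and differentiates each of two switching functions twice to show that it is strictly decreasing.

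Our aim is to prove the same theorem by comparing two solutions of the model directly. We work with cumulative prevalence, the time integral of the number of infectious people. In this variable the model equations can be integrated once, after which a control enters only through the resources it has used so far. The limits on the controls bound these resources, and the bounds are attained by using both measures as early as possible. This leaves one linear differential inequality for travellers and one for the community.

The tools are classical. Writing the number of susceptibles as an exponential of cumulative prevalence goes back to \citet{kermack1927}, and the integrating factor step is the differential form of the inequality of \citet{gronwall1919}. Comparison arguments have also been used for other epidemic interventions, notably by \citet{chikina2020} and \citet{almeida2026}, whose work we discuss in Section~\ref{sec:discussion}. What we add is the way in which the rate limit and the budget combine into a single linear bound (Lemma~\ref{lem:resources}), and the resulting proof.

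\section{Model}\label{sec:model}

\subsection{Epidemic and resource dynamics}\label{sec:dynamics}

We use the model and notation of \citet{aduboahen2026}. On a fixed interval $[0,T]$,
\begin{align}
\dot S &= -\beta S(I_1+I_2), \label{eq:S}\\
\dot I_1 &= \beta S(I_1+I_2)-(\mu+u_1)I_1, \label{eq:I1}\\
\dot I_2 &= p\theta(1-u_2)-\gamma I_2, \label{eq:I2}\\
\dot U_1 &= u_1I_1, \label{eq:U1}\\
\dot U_2 &= \theta u_2. \label{eq:U2}
\end{align}
Here $S$ and $I_1$ count susceptible and infectious community members, $I_2$ counts infectious travellers who are not isolating, and $U_1$ and $U_2$ count the community members and travellers isolated so far. The transmission rate $\beta$, the recovery rates $\mu$ and $\gamma$, and the traveller arrival rate $\theta$ are positive constants. A constant fraction $p\in(0,1)$ of travellers arrive infected. Initially $S(0),I_1(0),I_2(0)>0$ and $U_1(0)=U_2(0)=0$. The original model also has $\gamma>\mu$, which we will not need.

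\subsection{Constraints on the controls}\label{sec:constraints}

The community isolation rate $u_1$ and the traveller isolation probability $u_2$ are piecewise continuous functions on $[0,T]$. We call $u=(u_1,u_2)$ \emph{admissible} if
\begin{equation}\label{eq:constraints}
0\le u_i(t)\le u_{i\max}\quad\text{for all } t, \qquad\text{and}\qquad U_i(T)\le U_{i\max}, \qquad i=1,2,
\end{equation}
where $u_{1\max}>0$, $u_{2\max}\in(0,1)$ and $U_{1\max},U_{2\max}>0$ are given. We identify controls that differ at only finitely many times. Solutions are continuous and piecewise $C^1$, and differential equations and inequalities are understood to hold except at finitely many times.

\subsection{Cost function}\label{sec:cost}

An admissible control is \emph{optimal} if it minimizes, among all admissible controls, the number of community infections
\begin{equation}\label{eq:J}
J(u)=\int_0^T\beta S(I_1+I_2)\,dt=S(0)-S(T).
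\end{equation}

\subsection{Positivity of solutions}\label{sec:positivity}

We use one fact from calculus, here and in the main proof. For $x$ continuous and piecewise $C^1$, and $a$ piecewise continuous,
\begin{equation}\label{eq:IF}
\dot x\ge a x \qquad\Longrightarrow\qquad x(t)\,e^{-\int_0^t a(s)\,ds}\ \text{ is non-decreasing},
\end{equation}
because the derivative of this product is $(\dot x-ax)e^{-\int_0^t a(s)\,ds}$.

Take any controls with $0\le u_i\le u_{i\max}$. Equation~\eqref{eq:S} gives
\begin{equation}\label{eq:Sexp}
S(t)=S(0)\exp\Bigl(-\beta\int_0^t(I_1+I_2)\,ds\Bigr)>0.
\end{equation}
By \eqref{eq:IF}, the inequality $\dot I_2\ge-\gamma I_2$ gives $I_2>0$, and then $\dot I_1\ge(\beta S-\mu-u_1)I_1$ gives $I_1>0$. Since $\dot S+\dot I_1\le0$ and $\dot I_2\le p\theta$, the solution stays bounded and so exists on all of $[0,T]$. Both $U_1$ and $U_2$ are non-decreasing.

\subsection{Definition of the immediate implementation strategy}\label{sec:strategy}

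Following \citet{aduboahen2026}, we use the name \emph{immediate implementation} for the strategy that runs each measure at its maximum level from time $0$ until its budget is spent:
\begin{equation}\label{eq:ustar}
u_i^*(t)=
\begin{cases}
u_{i\max}, & 0\le t\le\tau_i,\\
0, & \tau_i<t\le T,
\end{cases}
\qquad i=1,2.
\end{equation}
Here $\tau_2=\min\{T,\,U_{2\max}/(\theta u_{2\max})\}$. To define $\tau_1$, solve \eqref{eq:S}--\eqref{eq:U2} with $u_1\equiv u_{1\max}$ and $u_2=u_2^*$, and let $\tau_1$ be the first time at which $U_1=U_{1\max}$, or $\tau_1=T$ if there is no such time.

We mark the solution for $u^*$ with asterisks. By construction $u^*$ is admissible, and $U_i^*(t)=U_{i\max}$ whenever $\tau_i<t\le T$.

\section{Results}\label{sec:results}

\subsection{A direct comparison to determine the optimal control}

\begin{theorem}\label{thm:main}
For the problem \eqref{eq:S}--\eqref{eq:J}, the control $u^*$ in \eqref{eq:ustar} is optimal, and it is the only optimal control. More precisely, for every admissible control $u$ and every $t\in(0,T]$,
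\[
S(t)\le S^*(t),
\]
with equality if and only if $u=u^*$ on $[0,t]$, apart from finitely many times.
\end{theorem}

In particular, every optimal control has the single-switch form \eqref{eq:ustar}, which is Theorem~1 of \citet{aduboahen2026}.

Fix an admissible control $u$, and define its excess cumulative prevalence over $u^*$ by
\[
x_i(t)=\int_0^t(I_i-I_i^*)\,ds,\qquad i=1,2.
\]
The proof uses two lemmas. The first integrates the model, and the second expresses the constraints.

\begin{lemma}\label{lem:balance}
On $[0,T]$,
\begin{align}
S^*&=S\,e^{\beta(x_1+x_2)}, \label{eq:ratio}\\
\dot x_1&=(S^*-S)+(U_1^*-U_1)-\mu x_1, \label{eq:x1}\\
\dot x_2&=p\,(U_2^*-U_2)-\gamma x_2. \label{eq:x2}
\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:ratio} follows from \eqref{eq:Sexp}. For any control, the model gives
\[
\frac{d}{dt}(S+I_1+U_1)=-\mu I_1,\qquad \frac{d}{dt}(I_2+pU_2)=p\theta-\gamma I_2 .
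\]
Integrate these from $0$ to $t$ for $u$ and for $u^*$, subtract, and use $\dot x_i=I_i-I_i^*$.
\end{proof}

\begin{lemma}\label{lem:resources}
On $[0,T]$,
\[
U_1^*-U_1\ge-u_1^*\,x_1 \qquad\text{and}\qquad U_2^*-U_2\ge0 .
\]
\end{lemma}

\begin{proof}
If $t\le\tau_1$, then $U_1(t)\le u_{1\max}\int_0^tI_1\,ds$ and $U_1^*(t)=u_{1\max}\int_0^tI_1^*\,ds$, and we subtract. If $t\le\tau_2$, then $U_2(t)\le\theta u_{2\max}t=U_2^*(t)$. If $t>\tau_i$, then $U_i(t)\le U_{i\max}=U_i^*(t)$ and $u_i^*(t)=0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\emph{The inequality.} By \eqref{eq:x2} and Lemma~\ref{lem:resources},
\begin{equation}\label{eq:ineq2}
\dot x_2\ge-\gamma x_2 .
\end{equation}
Since $x_2(0)=0$, \eqref{eq:IF} gives $x_2\ge0$. Then \eqref{eq:ratio} and the inequality $e^z-1\ge z$, valid for all real $z$, give $S^*-S\ge\beta S(x_1+x_2)\ge\beta Sx_1$. Substituting this and Lemma~\ref{lem:resources} into \eqref{eq:x1} yields
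\begin{equation}\label{eq:ineq1}
\dot x_1\ge(\beta S-\mu-u_1^*)\,x_1 .
\end{equation}
Since $x_1(0)=0$, \eqref{eq:IF} gives $x_1\ge0$. Hence $S\le S^*$ on $[0,T]$ by \eqref{eq:ratio}.

\medskip
\noindent\emph{The case of equality.} Suppose that $S(t)=S^*(t)$. Then $x_1(t)+x_2(t)=0$ by \eqref{eq:ratio}, so $x_1(t)=x_2(t)=0$. By \eqref{eq:IF}, \eqref{eq:ineq2} and \eqref{eq:ineq1}, each $x_i$ is a positive function times a non-decreasing function. As $x_i$ vanishes at $0$ and at $t$, it vanishes on $[0,t]$. On this interval we therefore have $I_i=I_i^*$, and Lemma~\ref{lem:balance} gives $S=S^*$ and $U_i=U_i^*$. It follows that $u_1=\dot U_1/I_1=u_1^*$ and $u_2=\dot U_2/\theta=u_2^*$ there. Conversely, controls that agree on $[0,t]$ have the same solution on $[0,t]$.

\medskip
Taking $t=T$ and using \eqref{eq:J} shows that $J(u)>J(u^*)$ for every admissible $u\ne u^*$. \qed

\subsection{An uncertain time horizon}

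The horizon represents the arrival of a vaccine or therapy, a date that is rarely known in advance. Because Theorem~\ref{thm:main} holds at every time, this uncertainty does not change the best strategy.

\begin{corollary}\label{cor:random}
Let $T'$ be a random time in $(0,T]$ whose distribution does not depend on the control. Among admissible controls, $u^*$ minimizes the expected number of community infections that occur by time $T'$.
\end{corollary}

\begin{proof}
Take expectations in $S(0)-S(T')\ge S(0)-S^*(T')$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have proved the theorem of \citet{aduboahen2026} from the two linear inequalities \eqref{eq:ineq2} and \eqref{eq:ineq1}. The one obstacle to a direct comparison is that community resources are used in proportion to prevalence. A competing control can let the outbreak grow and so isolate more people than $u^*$ does. Lemma~\ref{lem:resources} shows that any such gain is at most $u_1^*x_1$. The gain is thus bounded by a multiple of the very quantity being compared, and the integrating factor absorbs it.

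The maximum principle gives necessary conditions, so a proof based on it relies on the existence of an optimal control. The comparison gives existence, uniqueness and the switching times together, and it holds at all times up to $T$. It applies unchanged to measurable controls if `except at finitely many times' is read as `almost everywhere'. It does not produce the adjoint variables, which remain useful as measures of the marginal value of resources.

Without travellers, and evaluated at the end of an outbreak, the integrated form of the model is a final size relation that ties the size of the outbreak to the number of people isolated; compare \citet{hansen2011}. In their problem the outbreak ends when prevalence falls below a threshold, and the optimal isolation policy need not be unique. With a fixed horizon, Theorem~\ref{thm:main} shows that any departure from immediate implementation has a strictly positive cost.

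The closest work in method that we know of is that of \citet{almeida2026}. They rewrite an age-structured SIR model as an integral equation and use comparison principles to show that a limited stock of vaccine is best used as early as possible. Their control removes susceptibles, has no rate limit, and is judged by the final size of the epidemic. \citet{chikina2020} use a comparison theorem for differential inequalities to show that a lower transmission rate gives a smaller epidemic when that lower rate is non-increasing in time. They also show that the conclusion can fail without this condition.

Our proof depends on the structure of the model. Equation~\eqref{eq:ratio} uses a constant transmission rate, \eqref{eq:x2} uses a constant infected fraction of travellers, and Lemma~\ref{lem:resources} uses separate budgets counted in people isolated. We make no claim about seasonal transmission, a shared budget, measures that change $\beta$, or other objectives such as peak prevalence.

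\subsection*{Declarations}

\begin{itemize}
\item Code availability. The results are analytical and use no code or data.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Adu-Boahen(2025)]{aduboahen2025}
Adu-Boahen G (2025). Optimal control strategies in epidemic models: analysis of community and traveler isolation strategies under resource constraints. MSc thesis, Memorial University of Newfoundland.

\bibitem[Adu-Boahen et~al.(2026)]{aduboahen2026}
Adu-Boahen G, Day T, Plank MJ, Hurford A (2026). Regional factors determine the feasibility of an elimination strategy. arXiv:2608.08956.

\bibitem[Almeida et~al.(2026)]{almeida2026}
Almeida L, Ducasse R, Paparelli E (2026). Optimizing vaccine allocation in an age-structured SIR model. arXiv:2605.18256.

\bibitem[Britton and Leskel\"a(2023)]{britton2023}
Britton T, Leskel\"a L (2023). Optimal intervention strategies for minimizing total incidence during an epidemic. \emph{SIAM Journal on Applied Mathematics} 83(2):354--373.

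\bibitem[Chikina and Pegden(2020)]{chikina2020}
Chikina M, Pegden W (2020). Failure of monotonicity in epidemic models. arXiv:2004.15018.

\bibitem[Gronwall(1919)]{gronwall1919}
Gronwall TH (1919). Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. \emph{Annals of Mathematics} 20(4):292--296.

\bibitem[Hansen and Day(2011)]{hansen2011}
Hansen E, Day T (2011). Optimal control of epidemics with limited resources. \emph{Journal of Mathematical Biology} 62(3):423--451.

\bibitem[Kermack and McKendrick(1927)]{kermack1927}
Kermack WO, McKendrick AG (1927). A contribution to the mathematical theory of epidemics. \emph{Proceedings of the Royal Society of London, Series A} 115:700--721.

\bibitem[Wickwire(1975)]{wickwire1975}
Wickwire KH (1975). Optimal isolation policies for deterministic and stochastic epidemics. \emph{Mathematical Biosciences} 26(3--4):325--346.

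\end{thebibliography}

\end{document}
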